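# Stabilization and Self-Tuning of Two-Player Linear-Quadratic Game-Based Control Systems with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discrete-time linear-quadratic game-based control system with one leader and one follower. The leader commits to a rule and observes only the state. The follower knows the system and the rule and optimizes over the infinite horizon, so it can manipulate what the leader learns. We assume that the follower can act on the state and that the leader can affect the follower's cost. We prove that the leader can stabilize the system if and only if the plant is stabilizable by the two inputs together. In that case an explicit rule depending only on the dimensions is stabilizing, whatever the system matrices, the follower's weights and its discount factor. We give one such rule for noise-free systems, and one for sub-Gaussian noise with a density and a follower who discounts. In the noisy case, a further rule makes the leader's expected average cost, a positive definite form in the state and its own input, converge to the optimum of a controller that knows the plant and commands both inputs. Examples show that no rule of bounded gain stabilizes all these systems, and that the optimality result fails for a follower who minimizes an average cost.

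## 1 Introduction

How much must a controller know about a plant in order to stabilize it? For linear plants without objectives of their own, the answer is very little. Mårtensson [1] showed that the order of a stabilizing regulator is enough, and Guo and Chen [2] proved the stability and optimality of the self-tuning regulator. In this theory the plant is indifferent to what the controller learns.

In a game-based control system (GBCS), introduced by Zhang and Guo [3], the plant contains rational agents. Algebraic conditions for stabilizability with known parameters were given in [4]. In [5], Sun, Xu and Zhang posed the two-player problem in discrete time: the follower minimizes a quadratic cost, and the leader seeks to stabilize the state at the least cost to itself. Their Riccati equations contain the data of both players, and the follower is assumed able to control the plant alone. In [6], the closest work to ours, Liu and Guo stabilized a GBCS with unknown system matrices. There the regulator can control the plant alone, and the agents play a zero-sum game with prescribed strategies based on least squares. With known data, a leader with memory can often induce the team optimum [7], [8]. Followers who deliberately mislead a learning leader were studied for repeated auctions in [9], for repeated Stackelberg games in [10], and for a scalar quadratic incentive problem in [11]. The defence in [9], [10] is to delay the use of data until discounting makes deception unprofitable. This alone does not suffice for an unstable plant, whose state may grow faster than the follower discounts.

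Starting from the problem of [5], we ask what the leader can achieve when it knows neither the plant nor the follower's cost and cannot observe the follower's input. Under the assumptions of Section 2, this lack of information does not reduce the class of stabilizable systems (Theorem 2). In the noisy case it does not increase the leader's long-run average cost either (Theorem 3). Neither player has to be able to stabilize the plant alone.

The main tool is a finite-horizon inequality that holds for every optimal response, whatever the leader does later (Theorem 1). We also use four known ideas: signalling through the plant, from decentralized control [12]; rare and large penalties, due to Mirrlees [13]; the delays of [9], [10]; and the exponential-weights algorithm of [14].

Section 2 states the problems. Section 3 proves the finite-horizon inequality, and Section 4 the two main theorems. Section 5 contains examples, and Section 6 concludes.

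*Notation:* $x^{(l)}$ is the $l$-th coordinate of $x$, and $e_i$ is a coordinate vector. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\dagger$ for the pseudoinverse. The positive constants $c,C$ may change from line to line. They may depend on the data of the problem, but not on time or on the follower's response.

## 2 Problem Formulation

Consider the GBCS
$$x_{k+1}=Ax_k+B_1u_k+B_2v_k+w_k,\tag{2.1}$$
where $x_k\in\mathbb R^n$, the input $u_k\in\mathbb R^{m_1}$ belongs to the follower, and $v_k\in\mathbb R^{m}$ belongs to the leader. The initial state is deterministic. The follower minimizes
$$J_1=E\sum_{k=0}^\infty\beta^kf_k,\qquad f_k=x_k^\top Q_1x_k+u_k^\top R_{11}u_k+v_k^\top R_{12}v_k,\tag{2.2}$$
with $Q_1\ge0$, $R_{12}\ge0$ and $R_{11}>0$. We treat two cases.

- **(D)** $w_k=0$ and $0<\beta\le1$.
- **(S)** The $w_k$ are i.i.d. with zero mean and a Lebesgue density, $E\exp(\varepsilon|w_0|^2)<\infty$ for some $\varepsilon>0$, and $0<\beta<1$.

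Put $\Sigma=Ew_0w_0^\top$ and $\sigma^2=\operatorname{tr}\Sigma$.

A *rule* specifies $v_k$ as a Borel function of $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_k$. Here $\theta_k$ is an independent uniform random number drawn publicly at time $k$; only Theorem 3 uses it. Let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1},\theta_0,\dots,\theta_k$, and let $E_k=E[\,\cdot\,|\mathcal F_k]$. A *response* is an adapted sequence $(u_k)$. It is *optimal* if it minimizes $J_1$ under the announced rule and $J_1<\infty$.

Thus the follower takes account of its influence on the leader's future inputs. This differs from the derivation in [5], where the follower's maximum principle treats those inputs as given. We also allow rules with memory in place of constant gains.

**Definition 1:** A rule *stabilizes* the GBCS if, for every $x_0$, an optimal response exists and every optimal response gives $x_k\to0$ in case (D), or $\sup_kE|x_k|^2<\infty$ in case (S).

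**Assumption 1:** $B_1\ne0$. Moreover, $R_{12}\neq0$ or $Q_1A^tB_2\ne0$ for some $0\le t<n$.

If Assumption 1 fails, the follower's optimal input does not depend on the rule, and there is no strategic interaction.

**Problem 1:** Find the necessary and sufficient condition for a stabilizing rule to exist, and find such a rule using only $n$ and $m$.

In case (S), the leader also has the stage cost
$$g_k=x_k^\top Q_2x_k+v_k^\top R_{22}v_k,\qquad Q_2>0,\quad R_{22}>0.\tag{2.3}$$
There is no term in $u_k$, which the leader does not observe. If $F^*=A+B_1K^1+B_2K^2$ is Schur stable, the feedback $u=K^1x$, $v=K^2x$ has average cost
$$J(K^1,K^2)=\operatorname{tr}(\Pi^*\Sigma),\qquad \Pi^*=Q_2+K^{2\top}R_{22}K^2+F^{*\top}\Pi^*F^*.\tag{2.4}$$
Let $J^*$ be the infimum of (2.4) over all such pairs.

**Problem 2:** Using only $n,m,Q_2,R_{22}$, find a rule under which the leader's expected average cost tends to $J^*$.

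## 3 Finite-Horizon Results

Our rules are built from one finite sequence of moves. A *block with parameter* $a\in\mathbb R^n$ lasts $L=nm(n+1)+n^2(m+1)$ steps and has two parts.

- **(B1)** For each pair $(l,i)$ with $1\le l\le n$ and $1\le i\le m$ in turn, apply the pulse $v=a^{(l)}e_i$ for one step, and then $v=0$ for $n$ steps.
- **(B2)** For $l=1,\dots,n$, play the following round. For $i=m,\dots,1$, apply $v_k=x_k^{(l)}e_i$ for $n$ steps. Then end the round with $n$ steps of $v=0$.

Part (B1) imposes a cost on the follower. Part (B2) lets the follower operate the leader's actuator.

Let $x$ and $x^+$ be the states at the start and the end of a block. Let $\mathbf u,\mathbf w$ collect the follower's inputs and the noises in it. All states and inputs in the block are linear in $(x,a,\mathbf u,\mathbf w)$. In particular,
$$x^+=\mathcal Ax+\mathcal Da+\mathcal B\mathbf u+\mathcal W\mathbf w.\tag{3.1}$$
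The follower's cost in the block, discounted to its start, is a positive semi-definite quadratic form $\Phi(x,a,\mathbf u,\mathbf w)$.

Let $\mathcal R$ be the controllable subspace of $(A,[B_1\ B_2])$, and let $y$ be the orthogonal projection of $x$ onto $\mathcal R^\perp$. Consider the equation
$$\mathcal A(x-y)+\mathcal Da+\mathcal B\mathbf u=0.\tag{3.2}$$
The follower *clears* the block if it uses the solution of (3.2) that minimizes $\Phi(x,a,\mathbf u,0)$. Then $x^+=\mathcal Ay+\mathcal W\mathbf w$.

For an optimal response, write $V_k=E_k\sum_{t\ge k}\beta^{t-k}f_t$. Almost surely, $V_k$ does not exceed the conditional cost of any other continuation from time $k$. Otherwise, switching on the event where that continuation is cheaper would reduce $J_1$.

**Theorem 1:** Let Assumption 1 hold, in case (D) or (S).

(a) Equation (3.2) is solvable for all $x$ and $a$.

(b) Suppose a block with parameter $a$ starts at time $k$, the rule being arbitrary outside this block. Let $a^+$ be the parameter of the block starting at time $k+L$, with $a^+=0$ if none starts then. Suppose that after clearing, the follower has a continuation whose cost, discounted to time $k+L$ and conditioned on $\mathcal F_k$, is at most $U<\infty$. Then every optimal response satisfies
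$$V_k\ge c|a|^2-C(|x|^2+\sigma^2),\tag{3.3}$$
$$E_k\Big[|x^+|^2+\sum_{t=k}^{k+L-1}(|x_t|^2+|u_t|^2+|v_t|^2)\Big]\le C(|x|^2+|a|^2+\sigma^2+U),\tag{3.4}$$
$$E_k|a^+|^2\le\tfrac18(|x|^2+|a|^2)+C_0\big(E_k|x^+|^2+|y|^2+\sigma^2+U\big).\tag{3.5}$$
The constants do not depend on the rule, and (3.3) does not need the hypothesis on $U$.

**Proof:** We first establish two algebraic properties of a block and then use optimality.

### 3.1 The structure of a block

To prove (a), take $\mathbf w=0$ and an initial state in $\mathcal R$. We show that the follower can obtain $x^+=0$. The state remains in $\mathcal R$ under all inputs.

Choose $l$ such that the $l$-th row of $B_1$ is nonzero. Through $u_{t-1}$ the follower can give $x_t^{(l)}$ any value. It therefore dictates the leader's scalar inputs throughout round $l$ of (B2).

Let $\mathcal R_i$ be the controllable subspace of $(A,[B_1,B_2e_1,\dots,B_2e_i])$, so that $\mathcal R_m=\mathcal R$. On $\mathcal R_i/\mathcal R_{i-1}$ the input $u$ has no direct effect, and the single input $B_2e_i$ is controlling. Hence the $n$ steps in channel $i$ can take the state from $\mathcal R_i$ into $\mathcal R_{i-1}$. After channel $1$ the state lies in $\mathcal R_0$, and the follower steers it to zero in the last $n$ steps of the round. With $u=0$ it stays at zero in the later rounds. This proves (a).

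Next we show that
$$\Phi(x,a,\mathbf u,\mathbf w)\ge c(|a|^2+|\mathbf u|^2)-C(|x|^2+|\mathbf w|^2).\tag{3.6}$$
Call channel $i$ *felt* if $R_{12}e_i\ne0$ or $Q_1A^tB_2e_i\neq0$ for some $t<n$. By Assumption 1, some channel is felt.

Suppose $\Phi(0,a,\mathbf u,0)=0$. Then $\mathbf u=0$. If $a\ne0$, consider the first nonzero pulse in a felt channel. By the Cayley–Hamilton theorem, the effects of all earlier pulses stay in $\ker Q_1$. So this pulse causes a positive cost at its own step or in the next $n$ steps, a contradiction. Thus $\Phi(0,\cdot,\cdot,0)$ is positive definite, and (3.6) follows from
$$\Phi(x,a,\mathbf u,\mathbf w)\ge\tfrac12\Phi(0,a,\mathbf u,0)-\Phi(x,0,0,\mathbf w).$$

### 3.2 The optimization of the follower

Since $V_k\ge E_k\Phi$, inequality (3.6) gives (3.3). Let $\Phi^\circ$ be the minimum of $\Phi(x,a,\mathbf u,0)$ subject to (3.2). By (a), $\Phi^\circ\le C(|x|^2+|a|^2)$. Comparison with clearing yields
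$$E_k\Phi+\beta^LE_kV_{k+L}=V_k\le\Phi^\circ+C\sigma^2+U.\tag{3.7}$$
This bounds $E_k|\mathbf u|^2$, and (3.4) follows by linearity.

Put $\bar{\mathbf u}=E_k\mathbf u$ and $z=E_kx^+-\mathcal Ay$. By (3.1) and (a), $z\in\operatorname{Im}\mathcal B$, and $\bar{\mathbf u}-\mathcal B^\dagger z$ solves (3.2). Since $\sqrt\Phi$ is a seminorm,
$$\sqrt{\Phi^\circ}\le\sqrt{\Phi(x,a,\bar{\mathbf u},0)}+C|z|.$$
Jensen's inequality now gives
$$E_k\Phi\ge\Phi(x,a,\bar{\mathbf u},0)\ge\Phi^\circ-2C|z|\sqrt{\Phi^\circ}.$$
When this is inserted in (3.7), the term $\Phi^\circ$ cancels. Hence, for every $\varepsilon>0$,
$$E_kV_{k+L}\le\varepsilon(|x|^2+|a|^2)+C\varepsilon^{-1}(E_k|x^+|^2+|y|^2)+C(\sigma^2+U).$$
By (3.3) at time $k+L$, we have $c|a^+|^2\le V_{k+L}+C(|x^+|^2+\sigma^2)$. This also holds when $a^+=0$. Taking $\varepsilon=c/8$ proves (3.5). $\blacksquare$

## 4 Stabilization Results

Fix a nondecreasing unbounded function $\gamma$ on $[0,\infty)$ with $1\le\gamma(s)\le1+s$. It may grow arbitrarily slowly. Put $\phi(x)=\gamma(|x|)x$. The following two rules start a block at each time $jL$, $j=0,1,\dots$, with parameter
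$$\pi^D:\ a_j=\gamma(j)\,x_{jL},\qquad\qquad \pi^S:\ a_j=\phi(x_{jL}).$$
The rule $\pi^D$ is linear and $\pi^S$ is periodic. Neither estimates any parameter.

**Theorem 2:** Let Assumption 1 hold, in case (D) or (S). The following are equivalent.

1. Some rule, which may depend on all the data, stabilizes the GBCS.
2. The pair $(A,[B_1\ B_2])$ is stabilizable.
3. The rule $\pi^D$ in case (D), or $\pi^S$ in case (S), stabilizes the GBCS.

When these hold, under the rule in statement 3 and any optimal response, $x_k,u_k,v_k$ tend to zero exponentially in case (D) and have bounded second moments in case (S).

**Proof:** Statement 3 clearly implies statement 1.

*Necessity.* If statement 2 fails, there are $\xi\ne0$ and $|\lambda|\ge1$ such that $\xi^*x_{k+1}=\lambda\xi^*x_k+\xi^*w_k$ under all inputs. In case (D), $x_k\not\to0$ when $\xi^*x_0\neq0$. In case (S), $E|\xi^*x_k|^2\ge k\,\xi^*\Sigma\xi\to\infty$. So statement 1 fails.

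*Sufficiency.* Let statement 2 hold. The projection $y_k$ of $x_k$ onto $\mathcal R^\perp$ obeys a Schur stable linear equation driven only by the noise.

In case (D), $|y_{jL}|\le C\rho^j$ for some $\rho\in(0,1)$. If the follower clears block $j$ and all later blocks, then block $i>j$ starts at $\mathcal Ay_{(i-1)L}$ and costs at most $C(1+i)^2\rho^{2i}$. So we may take $U=C\rho^j$, and $\inf J_1<\infty$. A minimizing sequence of responses has a subsequence that converges at every time. Each $f_k$ is continuous in $u_0,\dots,u_k$, so the limit is optimal by Fatou's lemma.

For large $j$ we have $C_0|x_{(j+1)L}|^2\le\frac12|a_{j+1}|^2$. Since $|x_{jL}|\le|a_j|$, inequality (3.5) gives
$$|a_{j+1}|^2\le\tfrac12|a_j|^2+C\rho^j.$$
Exponential convergence follows from (3.4).

In case (S), put $Y_j=1+|y_{jL}|^4$. Then $\sup_jEY_j^2<\infty$, and $E_{jL}Y_i\le CY_j$ for $i\ge j$. Clearing a block that starts at $x$ costs at most $C(1+|x|^4)$. So clearing forever allows $U=CY_j$, and $\inf J_1<\infty$.

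For existence we use the following result [15]. A discounted Markov decision process on Borel spaces has an optimal nonrandomized policy if its cost is Borel, nonnegative and inf-compact in the action, and its transition law is setwise continuous in the action. Take the history of $(x_k,\theta_k)$ as the state. Inf-compactness holds because $R_{11}>0$. Since $w_k$ has a density, the law of $x_{k+1}$ is continuous in $u_k$ in total variation. Hence an optimal response exists under any rule with $\inf J_1<\infty$.

As $\gamma$ is unbounded, $C_0|x|^2\le\frac12|\phi(x)|^2+C$. The expectations in (3.5) are finite by (3.4), so
$$E_{jL}|a_{j+1}|^2\le\tfrac12|a_j|^2+CY_j.\tag{4.1}$$
Thus $\sup_jE|a_j|^2<\infty$, and (3.4) completes the proof. $\blacksquare$

We turn to Problem 2 and define a rule $\pi^*$. Take $\gamma(s)=1+s$, and call a block with parameter $\phi(x)$ *ordinary*. Divide time into *slots* of $L$ steps. The rule passes through *levels* $T=2,3,\dots$, with
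$$D=D_T=2^{T^3},\qquad S^2=T^{-1/4}D.$$
Level $T$ consists of $D$ *episodes*. Each episode has an *opening* of $T^4$ slots, a *trial* of $D$ slots and one closing slot.

A *plan* is a triple $\kappa=(K,F,b)$. The matrices $K\in\mathbb R^{m\times n}$ and $F\in\mathbb R^{n\times n}$ have entries in $T^{-5}\mathbb Z\cap[-T,T]$, and $b_{ls}\in\{0,\dots,T^3\}$ for $1\le l\le n$, $s=\pm1$. The number $M$ of plans is bounded by a polynomial in $T$. For a plan, define
$$p(r)=\min\Big\{1,\ S^{-2}\sum_{l,s}\exp\big(sTr^{(l)}-b_{ls}\big)\Big\}.\tag{4.2}$$
An episode is played as follows.

1. A plan is drawn at its first instant.
2. If $|x|\le T^2$ at the start of the trial, a *run* begins. At each run step the leader applies $v_k=Kx_k$. It then raises an *alarm* with probability $p(x_{k+1}-Fx_k)$, and with certainty if $|x_{k+1}|>T^3$. The run ends at the first alarm or at the end of the trial.
3. After an alarm, $v=0$ for any remaining steps of the current slot. The next slot is a block with parameter $(S+|\phi(x)|)e_1$.
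4. All other slots are ordinary blocks.

The episode *fails* if it has no run or has an alarm. With $I_k$ the indicator of a run step, its *score* is
$$Z=\frac1{LD}\sum_kI_kg_k+T^{1/2}\mathbf 1_{\rm fail}\le CT^8.\tag{4.3}$$
In episode $\nu$ of a level, the plan $\kappa_\nu$ is drawn with probabilities
$$P_\nu(\kappa)\propto\exp\Big(-\eta\sum_{\nu'<\nu}\hat Z_{\nu'}(\kappa)\Big),\qquad \hat Z_\nu(\kappa)=\frac{Z_\nu\mathbf 1\{\kappa_\nu=\kappa\}}{P_\nu(\kappa)},\qquad \eta=\frac1{MT^{17}}.\tag{4.4}$$

**Theorem 3:** In case (S), let Assumption 1 hold and let $(A,[B_1\ B_2])$ be stabilizable. Under $\pi^*$, for every $x_0$, an optimal response exists, and every optimal response satisfies
$$\lim_{N\to\infty}\frac1NE\sum_{k=0}^{N-1}g_k=J^*.$$
No adapted pair of inputs $(u,v)$ gives a lower limit smaller than $J^*$.

**Proof:** We bound the cost of an episode by its score, find a plan with a good score, and show that the leader does as well as that plan. Constants do not depend on the level or the plan.

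### 4.1 The cost of an arbitrary episode

Let $\chi_j=1$ if slot $j$ is a block, and let $a_j$ be its parameter. Otherwise the slot begins with a run step, and we set $\chi_j=0$ and $a_j=0$.

The follower's *default strategy* clears every block and uses $u=0$ at all other steps. Under it, a block that follows a block is ordinary and is estimated as in Theorem 2. A slot that begins with a run step has $|x|\le T^3$ at its start and $|v|\le CT^4$ throughout. This slot and the next therefore have expected cost at most $CS^2$.

If the $i$-th following episode has level $T'$, its trial is at least $T'^4+i-1$ slots away. Its run and the block after it add at most $C\beta^{T'^4+i}2^{T'^3}\le C\beta^i$ to the discounted cost.

Hence the default strategy has finite cost, and an optimal response exists. For a block in slot $j$ we may take
$$U=C(Y_j+W_j).\tag{4.5}$$
Here $W_j=S^2\beta^{\Delta}$ if slot $j$ is in an opening and $\Delta$ slots lie between it and the trial, and $W_j=0$ otherwise. From any time $k$ of a run, including its end, the default strategy costs at most
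$$C(S^2+|x_k|^4).\tag{4.6}$$
From the end of a run without alarm, it costs at most $C(1+|x_k|^4)$.

Now fix an optimal response. By (3.3), (3.5) and the argument for (4.1), every block satisfies
$$V_{jL}\ge c|a_j|^2-C,\qquad E_{jL}|a_{j+1}|^2\le\tfrac12|a_j|^2+C(Y_j+W_j).\tag{4.7}$$
For the last opening slot we used that $a_{j+1}=0$ implies $|x^+|^2\le T^4\le CW_j$.

Let $\tau$ be the time at which the run ends, and put $\Psi_k=V_k+|x_k|^2$. We claim that
$$E\Psi_\tau\le CS^2,\tag{4.8}$$
where $\Psi_\tau=0$ if there is no run. A run without alarm is covered by (4.6). At a run step, let $q_k$ be the conditional probability of an alarm. By (4.6), $V_k\le CS^2$, so $|u_k|\le CS$ and $E_k\Psi_{k+1}\le CS^2$. This proves (4.8) at any fixed level, so let $T$ be large.

If $|E_kx_{k+1}|>2T^3$, then $q_k\ge\frac12$. Otherwise (4.6) gives
$$\Psi_{k+1}\le C(S^2+|w_k|^4)\le C(S^2+S^{-4}|w_k|^{12}).$$
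In both cases $E_k[\mathbf 1_{\rm alarm}\Psi_{k+1}]\le CS^2q_k+CS^{-4}$. Summing over the trial proves (4.8), because $\sum_kE[I_kq_k]\le1$ and $DS^{-4}\le C$.

The first block after the run starts fewer than $L$ steps after $\tau$. By (4.7) and (4.8), its parameter has second moment at most $CS^2$. The follower's inputs in the intervening steps are bounded in mean square by $C\,EV_\tau$, so these steps cost the leader at most $CS^2$ in expectation.

For every slot, (4.7) implies
$$E|a_{j+1}|^2\le\tfrac12E|a_j|^2+CE[\chi_jY_j]+CW_j+E[(1-\chi_j)|a_{j+1}|^2].$$
Over an episode, the last two terms sum to at most $CS^2$. In particular, $E|a_j|^2\le CS^2$ for all $j$. A trial slot is a block only if the episode fails, so $E[\chi_jY_j]\le C\sqrt{P({\rm fail})}$ in the trial.

Summing the last display and using (3.4), the blocks of an episode cost the leader at most $C(S^2+D\sqrt{P({\rm fail})})$. Since $P({\rm fail})\le T^{-1/2}EZ$,
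$$E\sum_{k\in\text{episode}}g_k\le LD\big[EZ+CT^{-1/4}(1+EZ)\big].\tag{4.9}$$

### 4.2 The optimization of the follower

Fix $K^1,K^2$ with $F^*$ Schur stable, and put $J=J(K^1,K^2)$. Constants may now depend on this pair. For $z\in\operatorname{Im}B_1$, let $\Xi z$ be the solution of $B_1u=z$ with least $u^\top R_{11}u$. We replace $K^1$ by $\Xi B_1K^1$, which changes neither $F^*$ nor $J$.

The *good plan* takes $K$ and $F$ to be grid points nearest to $K^2$ and $F^*$, and
$$b_{ls}=\big\lceil\ln\big(T\,E\exp(sTw_0^{(l)})\big)\big\rceil.$$
Since $1\le E\exp(sTw_0^{(l)})\le\exp(CT^2)$, this is a plan for large $T$. Consider an episode of a large level in which it is drawn. Let $E'$ and $P'$ be conditional on the start of the episode, including the draw. Let the trial last from time $k_0$ to time $k_1$.

Put $\hat F=A+B_1K^1+B_2K$. The powers of $F$ and $\hat F$ decay geometrically, uniformly in large $T$. At a run step,
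$$x_{k+1}=\hat Fx_k+d_k+w_k,\qquad d_k=B_1(u_k-K^1x_k),\qquad |(\hat F-F)x_k|\le CT^{-2}.$$

*The probability of an alarm in one step.* If $p(r)<1$, then $|r|_\infty\le2T^2$. As long as all residuals $x_{t+1}-Fx_t$ obey this bound, the state is at most $CT^2\le T^3$ in norm. So the test $|x_{k+1}|>T^3$ adds no alarms, and $q_k=E_kp(x_{k+1}-Fx_k)$ under any response. We claim that
$$q_k\le\frac C{TS^2}\ \text{ if }d_k=0,\qquad q_k\ge\frac{c\,\exp(T\min\{1,|d_k|_\infty\})}{TS^2}\ \text{ always}.\tag{4.10}$$
The mean of $\exp(sTw_k^{(l)}-b_{ls})$ lies between $1/(3T)$ and $1/T$, which gives the first bound. For the second, choose $l,s$ with $sd_k^{(l)}=|d_k|_\infty$. Then $p\ge\min\{1,X\}\ge X-X^2$, where
$$X=cS^{-2}\exp\big(T\min\{1,|d_k|_\infty\}+sTw_k^{(l)}-b_{ls}\big).$$
For large $T$ we have $E_kX^2\le S^{-4}\exp(CT^2)\le\frac12E_kX$. This proves (4.10).

*The follower nearly complies.* Let $\hat f(x)$ be the follower's stage cost when $u=K^1x$ and $v=Kx$. Let $H$ be the discounted cost of using these inputs forever. It is a convex quadratic function with
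$$H(x)=\hat f(x)+\beta EH(\hat Fx+w_0),\qquad 0\le H(x)\le C(1+|x|^2).$$
Suppose that from a run step $k$ the follower uses $u=K^1x$ until the run ends, and the default strategy afterwards. The run steps cost at most $H(x_k)$. By (4.6), (4.10) and the Cauchy–Schwarz inequality, the possibility of an alarm at a given step adds at most $C(S^2q+T^{12}\sqrt q)\le C/T$ before discounting, where $q$ is its probability. If the trial is completed, the remaining cost is at most $CT^{12}$. This strategy therefore costs at most the right side of
$$V_k\le H(x_k)+C/T+CT^{12}\beta^{k_1-k}.\tag{4.11}$$
In particular, $V_k\le CT^{12}$. On the other hand, (4.7) gives $V_{k+1}\ge cS^2$ after an alarm, so $V_k\ge cS^2q_k$. With (4.10), the optimal response satisfies
$$q_k\le CT^{12}S^{-2},\qquad |d_k|\le C\delta,\qquad \delta=T^{-1}\ln T.\tag{4.12}$$

*The leader's cost in the run.* Let $\Pi=Q_2+K^\top R_{22}K+\hat F^\top\Pi\hat F$. Then $\operatorname{tr}(\Pi\Sigma)\to J$ as $T\to\infty$. By (4.12) and $Q_2>0$, at a run step
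$$E_k[x_{k+1}^\top\Pi x_{k+1}]\le x_k^\top\Pi x_k-(1-C\delta)g_k+\operatorname{tr}(\Pi\Sigma)+C\delta.$$
Multiply by $I_k$, use $I_{k+1}\le I_k$, and sum over the trial. A run starts with $|x|\le T^2$, so
$$E'\sum_kI_kg_k\le LD\,(J+o(1)).\tag{4.13}$$
Here and below, $o(1)$ is deterministic and tends to zero as $T\to\infty$.

*Alarms are rare.* The bound on $q_k$ in (4.12) is too weak to be summed over the trial. We improve it by showing that small deviations save the follower little. At a run step,
$$u_k^\top R_{11}u_k\ge(K^1x_k+\Xi d_k)^\top R_{11}(K^1x_k+\Xi d_k).$$
Hence $f_k\ge\hat f(x_k)-C\delta|x_k|$. By convexity, $E_kH(x_{k+1})\ge E_kH(\hat Fx_k+w_k)-C\delta|x_k|$. Thus $G_k=V_k-H(x_k)$ satisfies
$$G_k\ge\beta E_kG_{k+1}-C\delta|x_k|.$$
By (4.12), we also have
$$E_k[\mathbf 1_{\rm alarm}G_{k+1}]\ge cS^2q_k-CT^6\sqrt{q_k}\ge cS^2q_k-C\delta.$$
Put $\mu_k=E'[I_kG_k]$ for $k_0\le k<k_1$, and $\mu_{k_1}=E'[(1-\mathbf 1_{\rm fail})G_{k_1}]$. The last two displays give
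$$cS^2E'[I_kq_k]\le\mu_k-\beta\mu_{k+1}+C\delta E'[I_k(1+g_k)].$$
Now $\mu_{k_1}\ge-CT^6$, and (4.11) bounds the other $\mu_k$ from above. Therefore
$$\sum_{k=k_0}^{k_1-1}(\mu_k-\beta\mu_{k+1})=\mu_{k_0}+(1-\beta)\sum_{k_0<k<k_1}\mu_k-\beta\mu_{k_1}\le C(D/T+T^{12}).$$
Together with (4.13), this yields
$$P'({\rm alarm})\le C\delta DS^{-2}=CT^{-3/4}\ln T.\tag{4.14}$$

*The run usually starts.* In the opening of this episode, the follower can clear the blocks and then use the strategy that gave (4.11). So (4.5) holds there without $W_j$.

Let $j$ be the first slot of the episode. Iterate (4.1) up to the last opening slot and apply (3.4) to that slot. This gives
$$E'|x_{k_0}|^2\le C(Y_j+2^{-T^4}|a_j|^2).$$
Markov's inequality bounds the probability that there is no run. With (4.13) and (4.14), we obtain
$$E'Z\le J+o(1)+CT^{-3}\big(Y_j+2^{-T^4}|a_j|^2\big).\tag{4.15}$$
The right side is determined before the plan is drawn. Its expectation is $J+o(1)$, since $E|a_j|^2\le CS^2$.

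### 4.3 The optimization of the leader

For nonnegative vectors $\hat Z_\nu$, the weights (4.4) satisfy the following standard inequality on every path, for every plan $\kappa$ and every $h$ (see the proof of Theorem 3.1 in [16]):
$$\sum_{\nu\le h}\langle P_\nu,\hat Z_\nu\rangle\le\sum_{\nu\le h}\hat Z_\nu(\kappa)+\frac{\ln M}\eta+\frac\eta2\sum_{\nu\le h}\langle P_\nu,\hat Z_\nu^2\rangle.$$
Here $\langle P_\nu,\hat Z_\nu\rangle=Z_\nu$, and $E\langle P_\nu,\hat Z_\nu^2\rangle\le CMT^{16}$ by (4.3). For the good plan, (4.15) gives $E\hat Z_\nu(\kappa)\le J+o(1)$. Hence
$$\sum_{\nu\le h}EZ_\nu\le h(J+o(1))+T^C,\qquad 1\le h\le D.$$
By (4.9), the first $h$ episodes of level $T$ cost the leader at most $LD[h(J+o(1))+T^C]$ in expectation. The finitely many small levels have finite expected cost by (4.3) and (4.9).

Let time $N$ belong to level $T$. Summing up to the end of the current episode gives
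$$E\sum_{k<N}g_k\le N(J+o(1))+T^CD_T.$$
Since $N\ge D_{T-1}^2=2^{2(T-1)^3}$ for $T\ge3$, the last term is $o(N)$. So the upper limit of the average cost is at most $J$. The rule does not depend on $(K^1,K^2)$, so this upper limit is at most $J^*$.

For the lower bound, take any adapted $(u,v)$. Projecting $u_k$ onto $(\ker B_1)^\perp$ does not change the state. We may therefore assume, by (2.1), that
$$|u_k|^2\le C(g_k+g_{k+1}+|w_k|^2).$$
For $\varepsilon>0$, consider the standard regulator problem with both inputs and stage cost $g_k+\varepsilon|u_k|^2$. Its optimal $N$-step cost, divided by $N$, converges to the average cost of a stabilizing linear feedback, which is at least $J^*$. Hence
$$J^*\le(1+C\varepsilon)\liminf_{N\to\infty}\frac1NE\sum_{k<N}g_k+C\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

## 5 Numerical Examples

**Example 1 (the rule $\pi^D$).** Take $A=2$, $B_1=B_2=1$, $Q_1=0$, $R_{11}=3/16$, $R_{12}=1$, $\beta=1/8$ and no noise. If the leader is passive, the follower does nothing and $x_k=2^kx_0$.

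With $\gamma(j)=j+1$, the leader's inputs in block $j$ are $(j+1)x_{4j},\,0,\,x_{4j+2},\,0$. Let $P_kx_k^2$ be the follower's value at time $k$. Minimizing over two steps at a time gives
$$x_{4j+2}=\frac{2(j+3)}{1+P_{4j+2}}\,x_{4j},\qquad x_{4j+4}=\frac6{1+P_{4j+4}}\,x_{4j+2}.$$
Since $P_{4j+2}\ge1$ and $P_{4j+4}\ge(j+2)^2$,
$$|x_{4j+4}|\le\frac{6(j+3)}{1+(j+2)^2}\,|x_{4j}|.$$
The factor equals $0.96$ at $j=5$ and decreases to zero. With $u=0$ the same rule is unstable, so the stability comes from the follower's optimization.

**Example 2 (the gain must be unbounded).** Suppose a rule satisfies $|v_k|\le\Gamma s_k$ for a constant $\Gamma$, where $s_k=1+\max_{t\le k}|x_t|$. Take
$$A=2I,\quad B_1=Q_1=I,\quad B_2=0,\quad R_{12}=I,\quad R_{11}=32(1+\Gamma^2)I,\quad\beta=1/8.$$
Let the noise be zero or uniform on the unit ball. Assumption 1 holds and the plant is stabilizable.

Comparison with $u=0$ gives $V_k\le2(1+\Gamma^2)s_k^2$, so every optimal response has $|u_k|\le s_k/4$. If $|x_0|\ge5$, induction gives
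$$|x_{k+1}|\ge\tfrac74|x_k|-\tfrac54\ge\tfrac32|x_k|.$$
Thus the gain $\gamma$ in Theorem 2 may grow arbitrarily slowly, but no rule of bounded gain stabilizes all the systems covered there.

**Example 3 (discounting is needed in Theorem 3).** Let the follower instead minimize $\limsup_N\frac1NE\sum_{k<N}f_k$. Take $n=2$, $m=1$, standard Gaussian noise, and
$$A=\operatorname{diag}(0,\tfrac12),\quad B_2=0,\quad Q_1=0,\quad R_{11}=I,\quad R_{12}=R_{22}=1,\quad Q_2=I.$$
For $B_1=e_1$ we have $J^*=7/3$. A rule and a response that attain this value make the averages of $E|u_k|^2$ and $E|v_k|^2$ tend to zero, so the follower's cost is zero.

For $B_1=I$ we have $J^*=2$. Under the same rule, the follower can copy the previous response and again pay nothing. Every optimal response then has zero average power, and the leader's average cost is at least $7/3$. Hence no rule attains $J^*$ for both systems.

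## 6 Conclusion

For a two-player linear-quadratic GBCS satisfying Assumption 1, in case (D) or (S), a committed leader can stabilize the system exactly when the plant is stabilizable by both inputs together. It needs to know only the dimensions of the state and of its own input. In case (S) it can also attain the centralized optimum of its expected average cost, although it never observes the follower's input and the follower optimizes against the learning rule.

The rules are designed to show what is possible. Their transients can be very large, and no convergence rate is claimed in Theorem 3. Several followers, and leaders with bounded inputs, remain to be studied.
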